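\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}

\begin{document}
\title{Prescribed-time Control for Linear Systems With Minimal Gain Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard prescribed-time controllers for an $n$-th order system use gains that grow at least like $(t_p-t)^{-n}$ near the settling time $t_p$. This work determines how much growth is needed when the model and the state are known exactly. An undisturbed controllable linear system with controllability index $\nu$ can be regulated from every initial time and state by a possibly discontinuous feedback with $\|Bu\|\le L(t)\|x\|$ if and only if $\int_0^{t_p}(t_p-t)^{\nu-1}L(t)\exp(\int_0^tL)\,dt=\infty$. A gain $c/(t_p-t)$ suffices for every order, even with smooth linear feedback. For single-input systems in canonical form, the least $c$ is of order $n^2$ for linear feedback and of order $n$ for nonlinear feedback that is Lipschitz in the state. For $n=2$ the linear threshold is exactly $3+2\sqrt2$. The classical order $(t_p-t)^{-n}$ is shown to be optimal, among nondecreasing gain bounds, for rejecting bounded matched disturbances with uniformly bounded input.
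\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rescribed}-time control brings the state to zero at an instant $t_p$ chosen by the user, whatever the initial condition. The idea goes back to guidance \cite{Zarchan} and became a design method in \cite{Song17}. It has since been developed through observers \cite{Holloway}, dynamic high gain \cite{KKK}, parametric Lyapunov equations \cite{Zhou}, time-varying homogeneity \cite{Chitour} and time transformations \cite{SA}. Its main drawback is that the gain becomes infinite at $t_p$.

For a chain of $n$ integrators, these designs multiply $x_1$ by a gain of order $(t_p-t)^{-n}$ or higher. Ye and Song \cite{YS} proposed a nonlinear feedback built on a hyperbolic-tangent-like function. One advantage they claim for it is a largest gain of order $(t_p-t)^{-n}$, against $(t_p-t)^{-2n}$ in \cite{Holloway} (see \cite[Remarks 5 and 6]{YS}). This raises two questions. How far can the singularity be lowered? Can nonlinear feedback lower it further than linear feedback?

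The known converse results do not use the structure of the plant. Shakouri \cite{Shakouri} showed that a linear closed loop must be singular at $t_p$, and \cite{Aldana} established limitations caused by measurement noise. The closest work is that of Abdel Aal \textit{et al.} \cite{Aal}. They prove that some vector field with $\|\dot x\|\le L(t)\|x\|$ converges at $t_p$ if and only if $\int_0^{t_p}L=\infty$. Their sufficiency proof uses $\dot x=-Lx$, which needs full actuation, and they leave open what is attainable on a given plant, even on the double integrator \cite[Remark 3]{Aal}. A gap thus remains between the necessary order $1$ and the sufficient order $n$.

This paper closes the gap for state feedback. Section \ref{s2} states the problem. Section \ref{s3} treats general controllable systems. Sections \ref{s4} and \ref{s5} treat the canonical form without and with disturbances, and Section \ref{s6} concludes. The contributions are the following.
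\begin{itemize}
\item For every undisturbed controllable linear system, one integral decides which gain bounds permit regulation by a possibly discontinuous feedback (Theorem \ref{t1}).
\item Every such system is stabilized by a smooth linear feedback whose gain is bounded by a simple pole $c/(t_p-t)$. In canonical form the least $c$ is of order $n^2$, and the threshold is $3+2\sqrt2$ for $n=2$ (Theorem \ref{t2} and Corollary \ref{c1}).
\item In canonical form, a nonlinear feedback that is Lipschitz in $x$ attains the optimal order $c=O(n)$. For large $n$ it therefore needs less gain than every linear feedback (Theorem \ref{t3}).
\item If bounded matched disturbances must be rejected with uniformly bounded input, a nondecreasing gain bound must have order $(t_p-t)^{-n}$ (Theorem \ref{t4}).
\end{itemize}

The constructions share one mechanism. Positive feedback of size $c/(t_p-t)$ amplifies the actuated state by $(t_p-t)^{-c}$. Alternating amplification with damping can therefore do the work of a much larger gain. Oscillating gains are known to help in other stabilization problems, see \cite{Moreau}. We also use the zero-effort-miss coordinates of guidance \cite{Zarchan} and the patching idea of Ancona and Bressan \cite{AB}.

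\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or its induced norm, and $s=t_p-t$. The letter $C$ denotes positive constants that may change from line to line. We write $f\asymp g$ if $C^{-1}g\le f\le Cg$. Symbols introduced in a proof are local to that proof.

\section{Preliminaries}\label{s2}
\subsection{Problem Statement}
Consider the controllable system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^p,\quad t\in[0,t_p).
\end{equation}
We normalize the input so that $B^\top B=I_p$, that is, $\|u\|=\|Bu\|$. The controllability index $\nu$ is the least integer with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n$. We also consider the canonical form
\begin{equation}\label{can}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=\mathbf a^\top x+u+d(t),
\end{equation}
where $n\ge2$ and $\mathbf a$ is known. Here $\nu=n$, and we write $m=n-1$. The disturbance $d$ is zero except in Section \ref{s5}.

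\begin{definition}
Let $L:[0,t_p)\to(0,\infty)$ be continuous. A Borel feedback $u(t,x)$ \emph{has gain $L$} if $\|u(t,x)\|\le L(t)\|x\|$ for all $t,x$. It \emph{regulates} the system if, for every $(t_0,x_0)\in[0,t_p)\times\R^n$, a Carath\'eodory solution exists on $[t_0,t_p)$ and every such solution tends to zero as $t\to t_p$.
\end{definition}

If a feedback of gain $L$ is locally Lipschitz in $x$, its solutions extend backward to $t=0$, so it suffices to check $t_0=0$. In Section \ref{s4} we obtain the stronger estimate
\begin{equation}\label{est}
\|x(t)\|\le C(t_p-t)^{\sigma}\|x(0)\|,\qquad \sigma>0.
\end{equation}
It implies prescribed-time global uniform asymptotic stability (PT-GUAS) in the sense of \cite[Definition 1]{YS}. If $\sigma>1$ and the gain is $c/s$, it also gives $u(t)\to0$.

\subsection{Two Technical Lemmas}
The first lemma contracts an error by any factor, with an input bound that does not depend on the factor.

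\begin{lemma}\label{l1}
Let $d\xi/dr=g(r)\omega$ on $[r_0,r_1]$ with $g$ continuous. Put $W(r)=\int_r^{r_1}gg^\top$ and suppose that $W_0=W(r_0)$ is invertible. For $0<\epsilon<1$, the feedback $\omega=-g^\top(W+\epsilon W_0)^{-1}\xi$ gives
\[
\xi(r_1)=\tfrac{\epsilon}{1+\epsilon}\,\xi(r_0),\qquad \|\xi(r)\|+\|\omega(r)\|\le C\|\xi(r_0)\|,
\]
with $C$ independent of $\epsilon$.
\end{lemma}

\textit{Proof:} The solution is $\xi=(W+\epsilon W_0)\zeta$, $\omega=-g^\top\zeta$, where $\zeta=W_0^{-1}\xi(r_0)/(1+\epsilon)$. $\hfill\blacksquare$

\begin{lemma}\label{l2}
Let $1>s_1>\dots>s_m>0$, and let $D_1,\dots,D_m\in\R^m$ have entries $(D_i)_j\asymp s_i^j$. If all ratios $s_{i+1}/s_i$ are small enough, depending only on $m$ and the implied constants, then
\[
|\det[D_1,\dots,D_m]|\asymp s_1^ms_2^{m-1}\cdots s_m,
\]
and the first row of $[D_1,\dots,D_m]^{-1}$ has norm at most $Cs_1^{-m}$.
\end{lemma}

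\textit{Proof:} One term in the expansion of the determinant has the stated size. By rearrangement, each other term is smaller by a factor at most $C\max_is_{i+1}/s_i$. The cofactors of the first column are at most $Cs_2^{m-1}\cdots s_m$ in modulus, which gives the last claim. $\hfill\blacksquare$

\section{Minimal gain for controllable linear systems}\label{s3}
Write $G(t)=\int_0^tL$.

\begin{theorem}\label{t1}
For system (\ref{sys}) and a continuous $L:[0,t_p)\to(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[$1)$] The gain satisfies
\begin{equation}\label{crit}
\int_0^{t_p}(t_p-t)^{\nu-1}L(t)\,e^{G(t)}\,dt=\infty.
\end{equation}
\item[$2)$] From every $(t_0,x_0)$ there is a trajectory with $\|u(t)\|\le L(t)\|x(t)\|$ a.e.\ and $x(t)\to0$ as $t\to t_p$.
\item[$3)$] Some feedback of gain $L$, possibly discontinuous, regulates (\ref{sys}).
\end{itemize}
\end{theorem}

For $\nu=1$, condition (\ref{crit}) says $G\to\infty$. For $\nu\ge2$, Tonelli's theorem shows that it is equivalent to
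\begin{equation}\label{crit2}
\int_0^{t_p}s^{\nu-2}e^{G(t)}\,dt=\infty.
\end{equation}
The main step is the following lemma. Its difficulty is that control authority vanishes at the origin, so the path must stay away from the origin until its final approach.

\begin{lemma}\label{l3}
If (\ref{crit}) holds, there is a continuous $L_1$ with $0<L_1<L$ such that every $(t_0,x_0)$ with $x_0\ne0$ lies on a trajectory over $[0,t_p)$ with piecewise continuous input, $\|u\|\le L_1\|x\|$, and $x(t)\to0$.
\end{lemma}

\textit{Proof:} If $\nu=1$, take $u=-\frac12LB^\top x$. Let $\nu\ge2$ and $N=n-p$.

\textit{Step 1: Normal form.} After an orthogonal change of coordinates, $B=[0;I_p]$. Partition $e^{As}B=[g_1(s);g_2(s)]$ and $e^{As}x=[\zeta;v]$ accordingly. For small $s$ put $H=g_1g_2^{-1}$ and $z=\zeta-Hv$. Then $(z,v)=(I+O(s))x$ and
\[
\dot z=M(s)v,\qquad \dot v=g_2(s)u,\qquad M=dH/ds .
\]
We work on a final interval where these formulas hold and $\|M\|\le M_0$. On it there is $\kappa>0$ with $\|g_2^{-1}\|\,\|(z,v)\|\le(1+\kappa s)\|x\|$. Set $\ell=L/(1+2\kappa s)$ and $L_1=(1+\kappa s)\ell$. The required input bound follows from
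\begin{equation}\label{adm}
\|\dot v\|\le\ell\,\|(z,v)\|.
\end{equation}

The function $G_\ell=\int_0^t\ell$ also satisfies (\ref{crit2}). Indeed, if $\int s\ell\,dt<\infty$, then $G-G_\ell$ is bounded. Otherwise $\int G_\ell\,dt=\int s\ell\,dt=\infty$, and we use $s^{\nu-2}e^{G_\ell}\ge G_\ell+(\nu-2)\ln s$. In particular $G_\ell\to\infty$.

\textit{Step 2: Pulses.} An \emph{$\varepsilon$-pulse} is a function $v=\varphi(t)v_0$, where $v_0$ is a unit vector and $\varphi\ge0$ is continuous, piecewise $C^1$, compactly supported before $t_p$, first nondecreasing and then nonincreasing, with
\[
|\dot\varphi|\le\ell\max\{\varphi,\varepsilon\}.
\]
Its \emph{displacement} is $D=\int Mv\,dt$. Multiplying an $\varepsilon$-pulse by a number in $[-1,1]$ gives an $\varepsilon$-pulse.

Let $q\in\R^N$ be a unit vector. By the definition of $\nu$, the function $q^\top g_1$, and hence $q^\top H$, vanishes at $s=0$ to an order between $1$ and $\nu-1$. So $q^\top M(s)v_0\ge s^{\nu-2}/C$ for some $v_0$ and all small $s$. Let $\varphi$ rise from zero with $\dot\varphi=\ell\max\{\varphi,\varepsilon\}$. It eventually equals a constant times $e^{G_\ell}$, so $\int q^\top Mv\,dt$ grows without bound by Step 1. At any moment we may switch to $\dot\varphi=-\ell\max\{\varphi,\varepsilon\}$, and $\varphi$ then reaches zero before $t_p$. Thus \emph{for every $q$ and $\varepsilon$ there are $\varepsilon$-pulses that start arbitrarily late and have arbitrarily large $q^\top D$.}

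\textit{Step 3: Trains of pulses.} We claim that for $j=0,\dots,N$ there is a $j$-dimensional subspace $F_j\subset\R^N$ with the following property. For all $\varepsilon,\eta,R>0$ there are $j$ consecutive $\varepsilon$-pulses, starting arbitrarily late, such that every point of $F_j$ of norm at most $R$ is within $\eta$ of $\sum_{i\le j}[-1,1]D_i$.

This is trivial for $j=0$. Given $F_j$ with $j<N$, let $\pi$ be the orthogonal projection onto $F_j^\perp$. By Step 2 there are $(1/k)$-pulses after time $t_p-1/k$ whose displacements satisfy $\|\pi D^{(k)}\|\ge k$. Along a subsequence, $f_k=\pi D^{(k)}/\|\pi D^{(k)}\|$ converges to a unit vector $f$. Put $F_{j+1}=F_j+\R f$. Let $y=y_0+\alpha f$ with $y_0\in F_j$ and $\|y\|\le R$, and put $\theta=\alpha/\|\pi D^{(k)}\|$. Then
\[
y-\theta D^{(k)}=\big[y_0-\theta(I-\pi)D^{(k)}\big]+\alpha(f-f_k).
\]
Fix $k\ge\max\{R,1/\varepsilon\}$ so large that the pulse starts late enough and $R\|f-f_k\|\le\eta/2$. Then $|\theta|\le1$, and the bracket lies in $F_j$ and has norm at most $R+\|D^{(k)}\|$. By induction, $j$ later pulses approximate all such brackets within $\eta/2$. This proves the claim.

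Take $j=N$, $R=3$ and $\eta=1$. The convex set $\sum_i[-1,1]D_i$ has support function at least $2$ on unit vectors, so it contains the ball of radius $2$. In particular the $D_i$ form a basis. We call these $N$ pulses a \emph{train}.

\textit{Step 4: Coming to rest.} Use $u=0$ from time $0$ until a time after $t_0$ in the final interval. Then let $\dot v=-\ell v$, so that $v\to0$ and $z$ tends to some $z_\infty$. If $z_\infty=0$ we are done. Otherwise wait until $\|z-z_\infty\|+M_0t_p\|v\|\le\frac12\|z_\infty\|$, and then use $\dot v=-\frac12\ell\|z_\infty\|v/\|v\|$ until $v=0$. This ends before $t_p$ and keeps $\|z\|\ge\frac12\|z_\infty\|$, so (\ref{adm}) holds. By homogeneity we may now assume that $v=0$ and $z=z_a$ with $\|z_a\|=1$.

\textit{Step 5: Reaching the origin.} By comparing volumes, choose $\delta\in(0,1)$ such that no $2N$ slabs of width $2\delta$ cover the unit ball of $\R^N$. Put $\varepsilon=\delta/(1+M_0t_p)$ and take two consecutive trains of $\varepsilon$-pulses. After them place a terminal pulse, which rises as in Step 2 until $\int q^\top Mv\,dt\ge1$ and then obeys $\dot v=-\ell v$ up to $t_p$. Scale it down so that its total displacement is a unit vector, denoted by $-z_b$.

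For $\|y\|\le1$, scale the pulses of the first train so that it moves $z$ from $z_a$ to $y$, and those of the second so that it moves $z$ from $y$ to $z_b$. The terminal pulse then gives $(z,v)\to0$. Between pulses, $z$ takes the values $z_a$, $z_b$ and
\[
z_a+\Pi_j(y-z_a)\ \ (1\le j\le N),\qquad z_b+(I-\tilde\Pi_j)(y-z_b)\ \ (1\le j<N).
\]
Here $\Pi_j$ and $\tilde\Pi_j$ are the projections onto the first $j$ displacements of the respective train, along its other displacements. Each displayed value is affine in $y$, and its linear part is a nonzero projection, which has norm at least $1$. The set of $y$ for which that value has norm below $\delta$ therefore lies in a slab of width $2\delta$. Choose $y$ outside all these slabs.

It remains to check (\ref{adm}). It is clear on the final decay and wherever $\|v\|\ge\varepsilon$. At any other time, $\|v\|<\varepsilon$ holds since the start of the current pulse or until its end. So $z$ is within $M_0t_p\varepsilon$ of a value taken between pulses, and $\|z\|\ge\delta-M_0t_p\varepsilon=\varepsilon$. Hence $\|\dot v\|\le\ell\varepsilon\le\ell\|z\|$. $\hfill\blacksquare$

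\textit{Proof of Theorem \ref{t1}:} Clearly $3)$ implies $2)$.

\textit{$2)$ implies $1)$.} Choose a unit vector $q$ with $q^\top A^jB=0$ for $0\le j\le\nu-2$. Then $\|q^\top e^{As}B\|\le Cs^{\nu-1}$. A trajectory as in $2)$ with $x(t_0)=q$ satisfies $\|x(t)\|\le e^{\|A\|t_p}e^{G(t)}$. Integrating $\frac d{dt}(q^\top e^{As}x)=q^\top e^{As}Bu$ gives
\[
|q^\top e^{A(t_p-t_0)}q|\le C\int_{t_0}^{t_p}s^{\nu-1}Le^G\,dt,
\]
with $C$ independent of $t_0$. The left side tends to $1$ as $t_0\to t_p$, so the integral diverges.

\textit{$1)$ implies $3)$.} Let $(x_*,u_*)$ be a trajectory from Lemma \ref{l3}. By Gr\"onwall's inequality $x_*$ never vanishes, so
\[
\delta(t)=\min\{s,\ (L-L_1)\|x_*\|/(1+L)\}
\]
is positive and continuous. Split $[0,t_p)$ into consecutive compact intervals, and on each apply Lemma \ref{l1} to $\xi=e^{As}(x-x_*)$ and $\omega=u-u_*$. The constant of each interval is independent of the contraction factors. Choosing each factor small enough for the next interval, we obtain a piecewise continuous $K(t)$ and a fundamental matrix $\Psi$ of $A+BK$ with $\|\Psi\|+\|K\Psi\|\le\delta$ on $[0,t_p)$. Define the relatively open tube
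\[
\mathcal T=\Big\{(t,x):\ \|\Psi(t)^{-1}(x-x_*(t))\|<\frac{t+t_p}{2t_p}\Big\}
\]
with the law $u=u_*+K(x-x_*)$. In $\mathcal T$ we have $\|x-x_*\|\le\delta<\|x_*\|$ and
\[
\|u\|\le L_1\|x_*\|+\delta\le L(\|x_*\|-\delta)\le L\|x\|.
\]
This law keeps $\Psi^{-1}(x-x_*)$ constant. A solution that starts in the closure of $\mathcal T$ therefore lies in $\mathcal T$ at all later times and tends to zero.

The tubes cover $[0,t_p)\times(\R^n\setminus\{0\})$. Take a countable subcover $\mathcal T_1,\mathcal T_2,\dots$. At $(t,x)$ use the law of the first tube that contains it, and put $u(t,0)=0$. This feedback has gain $L$, so a solution is either identically zero or nowhere zero.

To construct a nonzero solution, take the least $i$ with $(t_0,x_0)\in\overline{\mathcal T_i}$. Follow the $i$-th law until some $\overline{\mathcal T_j}$ with $j<i$ is reached, and repeat. There are fewer than $i$ switches. Finally, for an arbitrary nonzero solution let $i$ be the least index of a tube that it visits. Once in $\mathcal T_i$ it obeys the $i$-th law, so it stays there and tends to zero. $\hfill\blacksquare$

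\begin{remark}
Statement $2)$ concerns trajectories, so (\ref{crit}) is also necessary for dynamic and hybrid controllers that respect the gain bound. Adding a bounded function to $L$ does not affect (\ref{crit}). The condition $\int L=\infty$ of \cite{Aal} is the case $\nu=1$. Theorem \ref{t1} asserts convergence only. Uniform estimates and bounded inputs are obtained in Section \ref{s4}.
\end{remark}

\begin{example}\label{ex1}
Let $\nu\ge2$. By (\ref{crit2}), the gain $c/s$ permits regulation if and only if $c\ge\nu-1$. A gain equal to $(\nu-1)/s-a/(s\ln(1/s))$ near $t_p$ permits regulation if and only if $a\le1$.
\end{example}

\section{Simple-pole control for systems in canonical form without disturbances}\label{s4}
In this section we use the time $\tau=-\ln s$, and a prime denotes $d/d\tau$. For system (\ref{can}) with $d=0$, put $v=x_n$ and
\[
z_j=(j-1)!\sum_{i=0}^{j-1}\frac{s^i}{i!}\,x_{n-j+i},\qquad j=1,\dots,m.
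\]
Then $\|(z,v)\|\asymp\|x\|$ uniformly on $[0,t_p)$, and
\begin{equation}\label{zv}
z'=b(\tau)v,\qquad v'=w,\qquad b=(s,s^2,\dots,s^m)^\top,\qquad w=s(u+\mathbf a^\top x).
\end{equation}

\subsection{Linear Feedback}
Define
\[
\underline c_n=\frac{m(m-1)}2+(3+2\sqrt2)\,m,\qquad
\overline c_n=\inf_{\lambda>1}\frac{\lambda\,(m+\lambda+\lambda^2+\dots+\lambda^m)}{\lambda-1}.
\]
Note that $\underline c_2=\overline c_2=3+2\sqrt2$. At $\lambda=1+1/m$ the last fraction equals $n(m+n(\lambda^m-1))$, which is less than $en^2$.

\begin{theorem}\label{t2}
Consider system (\ref{can}) with $d=0$ and feedbacks $u=K(t)x$ with $\|K(t)\|\le c/(t_p-t)$.
\begin{itemize}
\item[$1)$] If $c>\overline c_n$, some such $K$ of class $C^\infty$ achieves (\ref{est}). If $c\ge en^2+15n$, it can be chosen so that also $u(t)\to0$.
\item[$2)$] If $c<\underline c_n$, no such measurable $K$ regulates the system.
\end{itemize}
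\end{theorem}

\textit{Proof of $1)$:} Choose $\lambda>1$ and $\gamma>0$ such that
\[
c_0=\frac{\lambda}{\lambda-1}(m+\lambda+\dots+\lambda^m+3\gamma)<c.
\]
Let $\tau_k=\lambda^k$ and $s_k=e^{-\tau_k}$. Only large $k$ are used, and constants do not depend on $k$.

\textit{Step 1: The pulse schedule.} Let $f$ be continuous and piecewise linear. On $[\tau_{k-1},\tau_k]$ it first falls with slope $-c_0$ by $(\lambda+\dots+\lambda^m+2\gamma)\tau_k$, reaching a minimum at a time $\theta_k$. It then rises with slope $c_0$ by $(m+\gamma)\tau_k$. By the choice of $c_0$, these two parts fill the interval exactly. Mollifying $f$ gives a smooth $E\asymp e^f$ with $|E'|\le c_0E$.

Let $\chi_k$ be translates of one smooth step, rising from $0$ to $1$ on the window $[\theta_k-1,\theta_k+1]$. Put
\[
E_k=\frac{E}{E(\tau_k)},\qquad \varphi_k=(\chi_k-\chi_{k+1})E_k,\qquad D_k=\int b\varphi_k\,d\tau,\qquad \rho_k=\frac{E(\tau_k)}{E(\tau_{k-1})}.
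\]
We have $0\le\varphi_k\le Ce^{-c_0|\tau-\tau_k|}$, and $\varphi_k\asymp1$ for $|\tau-\tau_k|\le1$. Since $c_0>m$, it follows that $(D_k)_j\asymp s_k^j$. Moreover
\[
\rho_k\asymp s_k^{\gamma-m}s_{k+1}\cdots s_{k+m},\qquad E_k\asymp s_k^{m+\gamma}\ \text{ on the $k$-th window}.
\]
Let $P_k$ be the first row of $[D_k,\dots,D_{k+m-1}]^{-1}$, and expand $D_k=\sum_{j=1}^m\beta_{k,j}D_{k+j}$. Lemma \ref{l2} and Cramer's rule give $|\beta_{k,j}|\le Cs_k^m/(s_{k+1}\cdots s_{k+m})$. Therefore
\begin{equation}\label{small}
\|P_k\|\le Cs_k^{-m},\qquad \rho_k+\rho_k|\beta_{k,j}|\le Cs_k^\gamma.
\end{equation}

\textit{Step 2: The trajectories.} Starting from arbitrary $(y_{k_0},\alpha_{k_0-1})\in\R^m\times\R$, define
\[
\alpha_k=\rho_k\alpha_{k-1}-P_ky_k,\qquad y_{k+1}=y_k+\alpha_kD_k .
\]
On $[\tau_{k-1},\tau_k]$ put
\[
v=\alpha_{k-1}\varphi_{k-1}+\alpha_k\varphi_k,\qquad
z=y_k-\alpha_{k-1}\int_\tau^\infty b\varphi_{k-1}+\alpha_k\int_{-\infty}^\tau b\varphi_k.
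\]
These pieces join to a trajectory of (\ref{zv}), and every state at time $\tau_{k_0-1}$ arises in this way.

Write $y_k=\sum_{j=0}^{m-1}y_{k,j}D_{k+j}$ and $y_{k,m}=0$. Then $P_ky_k=y_{k,0}$, and $y_{k+1,j-1}=y_{k,j}+\rho_k\beta_{k,j}\alpha_{k-1}$ for $1\le j\le m$. For $k\ge k_0+m$ this yields
\[
\alpha_k=\rho_k\alpha_{k-1}-\sum_{j=1}^m\rho_{k-j}\beta_{k-j,j}\,\alpha_{k-j-1}.
\]
By (\ref{small}), $|\alpha_k|\le Cs_{k-m}^\gamma\max_{1\le j\le n}|\alpha_{k-j}|$. For initial data of norm one, the sequence is thus uniformly bounded, and then $|\alpha_k|\le Cs_{k-m}^\gamma$ and $y_k\to0$. On $[\tau_{k-1},\tau_k]$ we get $|v|\le Cs_{k-n}^\gamma\le Cs^{\sigma}$ with $\sigma=\gamma/\lambda^n$. Since $z\to0$, we have $z=-\int_\tau^\infty bv$, and $z$ obeys the same bound.

\textit{Step 3: Realization by feedback.} Let $\Delta=-P_ky_k$. On $[\tau_{k-1},\tau_k]$ we have $v=E_k(\rho_k\alpha_{k-1}+\chi_k\Delta)$, so
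\[
w=(E'/E)\,v+\chi_k'E_k\Delta.
\]
The last term vanishes outside the window. Inside it, define
\[
I_1=\int_\tau^{\theta_k+1}P_kb\,(1-\chi_k)E_k,\qquad I_2=\int_{\theta_k-1}^\tau P_kb\,\chi_kE_k .
\]
Both are $O(s_k^\gamma)$, and $P_kz=-\Delta-I_1\rho_k\alpha_{k-1}+I_2\alpha_k$. Substituting $\rho_k\alpha_{k-1}=v/E_k-\chi_k\Delta$ and $\alpha_k=v/E_k+(1-\chi_k)\Delta$ and solving for $\Delta$, we obtain
\begin{equation}\label{law}
w=\frac{E'}{E}\,v+\chi_k'\,\frac{(I_2-I_1)v-E_kP_kz}{1-\chi_kI_1-(1-\chi_k)I_2}.
\end{equation}
This is a smooth linear state feedback that generates all the trajectories of Step 2. The coefficients of its second term are $O(s_k^\gamma)$. So $u=w/s-\mathbf a^\top x$ satisfies $s\|K\|\le c_0+o(1)$. Switch it on with a smooth cutoff at a time after which $s\|K\|\le c$. This proves (\ref{est}).

For the last assertion take $\lambda=1+1/m$ and $\gamma=5$. Then $c_0<en^2+15n$ and $\lambda^n\le4$, so $\sigma\ge5/4$. $\hfill\blacksquare$

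\textit{Proof of $2)$:} Suppose that $K$ regulates the system. In (\ref{zv}) we have $w=a(\tau)v+q(\tau)^\top z$ with $|a|\le c+Cs$ and $\|q\|\le C$. Let $V(\tau)$ be the integral of $\max\{a,0\}$ from the initial time to $\tau$, and let $X$ be a fundamental matrix in the coordinates $(z,v)$. By Liouville's formula,
\begin{equation}\label{liou}
-\ln|\det X(\tau)|\le c\tau-2V(\tau)+C.
\end{equation}
Every solution tends to zero, so $z=-\int_\tau^\infty bv$. Hence the $v$-row of $X$ is bounded and its $z_j$-row is $O(e^{-j\tau})$.

\textit{Step 1: A test solution.} For large $\theta$, take the solution with $z_m(\theta)=1$ and all other coordinates zero at $\theta$. Cramer's rule for $X(\theta)^{-1}$ and the row bounds give
\begin{equation}\label{cram}
|z_m(\tau)|\le C\,e^{-m\tau-\theta m(m-1)/2}/|\det X(\theta)|.
\end{equation}
For $\tau\ge\theta$ let $Z=\max_{r\in[\theta,\tau]}\|z(r)\|e^{V(\theta)-V(r)}$. Variation of constants gives
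\[
|v(r)|\le C(r-\theta)Ze^{V(r)-V(\theta)},\qquad \theta\le r\le\tau.
\]
Integrating $z'=bv$ then gives $Z\le1+Ce^{-\theta}Z$. Thus $Z\le2$ for large $\theta$.

Fix $0<\eta<m$, and let $\theta^+$ be the first $\tau>\theta$ with $V(\tau)-V(\theta)=\eta\tau$. Up to that time,
\[
|z_m-1|\le C\int_\theta^\infty(r-\theta)e^{-(m-\eta)r}dr\le\tfrac12
\]
if $\theta$ is large. Since $z_m\to0$, the time $\theta^+$ is finite. Evaluating (\ref{cram}) at $\theta^+$ and using (\ref{liou}), we find
\[
m\theta^++2V(\theta)\le mc_1\theta+C,\qquad c_1=\frac cm-\frac{m-1}2 .
\]

\textit{Step 2: Iteration.} We finish with a growth-ratio argument of the kind used for the linear search problem \cite{BN}. Let $\theta_0$ be large, $\theta_{k+1}=\theta_k^+$, $S_k=\theta_1+\dots+\theta_k$ and $r_k=S_{k+1}/S_k>1$. Then $V(\theta_k)\ge\eta S_k$ and $S_k\to\infty$. Dividing the last inequality at $\theta=\theta_k$ by $mS_k$ gives
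\[
r_k-1+2\eta/m\le c_1(1-1/r_{k-1})+o(1).
\]
Hence $c_1>0$, the number $r=\limsup r_k$ is finite, and $r-1+2\eta/m\le c_1(1-1/r)$. This forces $r>1$ and
\[
c_1\ge\frac{r(r-1+2\eta/m)}{r-1}\ge\big(1+\sqrt{2\eta/m}\big)^2.
\]
Letting $\eta\to m$ gives $c_1\ge3+2\sqrt2$, that is, $c\ge\underline c_n$. $\hfill\blacksquare$

\begin{corollary}\label{c1}
For every controllable system (\ref{sys}) there are a constant $c$ and a smooth $K$ with $\|K(t)\|\le c/(t_p-t)$ such that $u=K(t)x$ achieves (\ref{est}) and $u(t)\to0$.
\end{corollary}

\textit{Proof:} A constant feedback and constant changes of state and input coordinates turn (\ref{sys}) into decoupled chains of integrators \cite{Brunovsky}. Apply Theorem \ref{t2} to each chain, and $u=-2x/s$ to chains of length one. $\hfill\blacksquare$

\begin{example}
For the double integrator, the usual law $u=-6x_1/s^2-4x_2/s$ has a double pole. By Theorem \ref{t2}, a smooth linear law with $\|K\|\le5.83/s$ is stabilizing, and no linear law with $\|K\|\le5.82/s$ regulates the system. By Example \ref{ex1}, a discontinuous law of gain $1/s$ regulates it, and the constant $1$ cannot be lowered.
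\end{example}

\subsection{Nonlinear Feedback}
As in \cite{YS}, we now pass a feedback signal through a bounded function. Let $h$ be smooth, with $|h|\le1$ and $h(r)=r$ for $|r|\le\frac12$.

\begin{theorem}\label{t3}
For system (\ref{can}) with $d=0$ there is a feedback of gain $131n/(t_p-t)$ that achieves (\ref{est}) and $u(t)\to0$. It is piecewise continuous in $t$, and it is positively homogeneous of degree one in $x$, smooth for $x\ne0$ and Lipschitz in $x$ on compact subintervals of $[0,t_p)$. No feedback of gain $c/(t_p-t)$ with $c<n-1$ regulates the system.
\end{theorem}

\textit{Proof:} The last assertion is Example \ref{ex1}. For the construction put $c=130n$. We define $w$ on a \emph{round} $\tau\in[R,3R/2]$ with $R$ large. Constants do not depend on $R$. Set
\[
U=\tfrac32nR,\qquad \delta=U/c,\qquad \ell=3\delta/n,\qquad \theta=R+14\delta,\qquad \theta_i=\theta+1+i\ell\ \ (0\le i\le m).
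\]
The round has length $130\delta/3$, so $3R/2-\theta_m\ge26\delta$ for large $R$. Also $e^{-U}\le s^n$ throughout the round. Since $\|x\|'\le s\|x\|+|w|$, a law with $|w|\le c\|x\|$ increases $\|x\|$ by a factor of at most $Ce^{jU}$ in time $j\delta$.

\textit{Phase 1, on $[R,\theta]$.} Fix $\kappa>0$ with $\kappa\|z\|\le\|x\|$. Let $\psi$ be smooth, with $\psi(r)=|r|$ for $|r|\ge1$ and $\frac12\le\psi\le1$ otherwise. Use
\[
w=c\kappa\|z\|\,\psi(r),\qquad r=v/(\kappa\|z\|),
\]
and $w=c|v|$ if $z=0$. Then $|w|\le c\|x\|$. Where $|r|\le1$ we have $r'\ge c/2-Cs\ge1$. So this zone is crossed only upward, and within two units of time. Every nonzero solution is therefore of one of two types.
\begin{itemize}
\item[(a)] $v\le-\kappa\|z\|$ on $[R,R+13\delta-2]$. There $v'=-cv$, so $\|x(R+13\delta)\|\le Ce^{-13U}\|x(R)\|$.
\item[(b)] $v\ge\kappa\|z\|$ on $[R+13\delta,\theta]$. There $v'=cv$.
\end{itemize}

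\textit{Phase 2, on $[\theta,\theta_0]$.} Put $\xi_j=z_j-s^jv/(c-j)$. Then
\[
\xi_j'=-\frac{s^j}{c-j}\,(w-cv).
\]
In the variables $e^{j\theta}\xi_j$ and $\tau-\theta$, this system is independent of $R$ and has an invertible Gramian. Lemma \ref{l1} with $\epsilon=e^{-25U}$ gives a row $Q(\tau)$ such that the law $w=cv+Q\xi$ yields
\begin{equation}\label{sq}
\|\xi(\theta_0)\|\le e^{-25U}\|\xi(\theta)\|,\qquad |Q\xi|\le Ce^{m\theta}\|\xi(\theta)\|.
\end{equation}
We use its saturated version
\[
w=cv+\|x\|\,h\big(Q\xi/\|x\|\big),
\]
for which $|w|\le(c+1)\|x\|$. For type (b), $\xi$ is constant on $[R+13\delta,\theta]$, so $\|\xi(\theta)\|\le Ce^{-U}v(\theta)$. As $U\ge n\theta$, the unsaturated solution has $|Q\xi|\le Ce^{-\theta}v(\theta)\le v(\theta)/2$, and its $v$ increases. The saturation is thus inactive, and (\ref{sq}) holds for type (b).

\textit{Phase 3, on $[\theta_0,\theta_m]$.} We build a reference trajectory $x_*$, with coordinates $(z_*,v_*)$, that starts from $v_*=1$, $\xi=0$. Let $\varphi_i=e^{-c|\tau-\theta_i|}$ for $|\tau-\theta_i|\le\ell/2-1/c$. Continue it linearly to zero at $|\tau-\theta_i|=\ell/2$, and by zero beyond. For $\varphi_m$, keep the exponential on all of $[\theta_m,\infty)$. Put
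\[
D_0=z_*(\theta_0)+\int_{\theta_0}^\infty b\varphi_0,\qquad D_i=\int b\varphi_i\quad(1\le i\le m).
\]
Then $(D_i)_j\asymp e^{-j\theta_i}$. Solve $\sum_{i=0}^m\alpha_iD_i=0$ with $\alpha_0=1$, and let $v_*=\sum_i\alpha_i\varphi_i$. Thus $z_*=-\int_\tau^\infty bv_*$. By Lemma \ref{l2} and Cramer's rule,
\[
|\alpha_{i+1}/\alpha_i|\asymp e^{(m-i)\ell},\qquad 0\le i<m.
\]

At the junction of pulses $i$ and $i+1$ we have $z_*=\sum_{l\le i}\alpha_lD_l$. In the first component, each term of this sum exceeds the preceding one in modulus by a factor of at least $e^{\ell}/C$. Hence $\|z_*\|\ge|\alpha_i|e^{-3R/2}/C$ at the junction. On the two adjacent linear pieces,
\[
|v_*|+|v_*'|\le C|\alpha_i|e^{m\ell-c\ell/2}\le C|\alpha_i|e^{-2R},
\]
because $c\ell/2=9R/4$ and $m\ell<R/4$. So on these pieces $x_*\ne0$ and $|v_*'|\le c\|x_*\|$ for large $R$. The same holds on the exponential pieces, where $|v_*'|=c|v_*|$. In this phase use the linear law
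\[
w=v_*'\,x_*^\top x/\|x_*\|^2.
\]
It satisfies $|w|\le c\|x\|$ and has $x_*$ as a solution. The phase lasts at most $3\delta$, so $|\alpha_m|\le Ce^{3U}$.

\textit{Phase 4, on $[\theta_m,3R/2]$.} Use $w=-cv$. This increases norms by at most a constant factor. The reference is again a solution, and $\|x_*(3R/2)\|\le C|\alpha_m|e^{-26U}\le Ce^{-23U}$.

\textit{Effect of a round.} Let $\|x(R)\|=1$. Throughout the round, $\|x\|\le Ce^{17U}$. For type (a), the final norm is at most $Ce^{-13U+U+3U}=Ce^{-9U}$. For type (b), write $x(\theta_0)=v(\theta_0)x_*(\theta_0)+\tilde x$. Here $v(\theta_0)\le Ce^{14U}$, and (\ref{sq}) gives $\|\tilde x\|\le C\|\xi(\theta_0)\|\le Ce^{-12U}$. Phases 3 and 4 are linear, so the final norm is at most
\[
Ce^{14U-23U}+Ce^{-12U+3U}\le Ce^{-9U}.
\]

Now take $u=0$ until a large $R_0$, and run rounds with $R_k=(3/2)^kR_0$. Since $\sum_{i<k}U_i=2(U_k-U_0)$, during round $k$ we have
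\[
\frac{\|x\|}{\|x(R_0)\|}\le C^{k+1}e^{17U_k-18(U_k-U_0)}\le C_1e^{-3U_k/4}\le C_1s^{3n/4},
\]
where $C_1$ depends on $R_0$ but not on $k$. This is (\ref{est}) with $\sigma\ge3/2$. Finally, $s|u|\le(c+1+s\|\mathbf a\|)\|x\|\le131n\|x\|$ for large $R_0$. The stated regularity is clear from the four laws. $\hfill\blacksquare$

\begin{remark}
The constant $131$ has not been optimized. The advantage over linear feedback concerns the amplitude ratio $|u|/\|x\|$ and does not extend to the slope. Suppose that a regulating feedback is $C^1$ for $x\ne0$, vanishes at $x=0$, is Lipschitz in $x$ on compact time intervals, and satisfies $|\partial u/\partial x_n|\le c/s$. For some $C$, the initial states with $\sup|x_n|\le C$ form a set of positive measure. The flow carries this set into the box $|x_i|\le Cs^{n-i}$, while Liouville's formula keeps its volume above a constant times $s^c$. Hence $c\ge n(n-1)/2$.
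\end{remark}

\section{Minimal gain for systems in canonical form with disturbances}\label{s5}
The pole of order $n$ in the standard designs does have a purpose.

\begin{theorem}\label{t4}
Consider system (\ref{can}) under a feedback of gain $L$, with $L$ nondecreasing. Suppose that there are $\bar d,\bar u>0$ such that, for every measurable $d$ with $|d|\le\bar d$, every solution with $x(0)=0$ extends to $[0,t_p)$, tends to zero and has $|u|\le\bar u$. Then
\[
\liminf_{t\to t_p}\,(t_p-t)^nL(t)\ge\frac{n!\,\bar d}{\bar u+\bar d}.
\]
Conversely, for each $\bar d$, a linear feedback of gain $C/(t_p-t)^n$ has this property for some $\bar u$.
\end{theorem}

\textit{Proof:} Gr\"onwall's inequality, applied backward from $t_p$, gives $\|x\|\le Cs$ for all these solutions. Integrating $n$ times then gives
\begin{equation}\label{x1}
|x_1(t)|\le(\bar u+\bar d+Cs)\,s^n/n!.
\end{equation}
Fix a smooth $y$ that vanishes near $0$ and equals $1$ on $[t_p/2,t_p)$, and let $t_1>t_p/2$. On $[0,t_1]$, the curve $x=\varepsilon(y,\dot y,\dots,y^{(n-1)})$ is a closed-loop solution for the disturbance $d=\varepsilon y^{(n)}-\mathbf a^\top x-u(t,x)$. We have $|d|\le C_0\varepsilon$ on $[0,t_p/2]$, and $|d|\le(L(t_1)+\|\mathbf a\|)\varepsilon$ on $[t_p/2,t_1]$. Set $d=0$ afterwards. Thus (\ref{x1}) applies with
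\[
x_1(t_1)=\varepsilon=\bar d/\max\{C_0,\ L(t_1)+\|\mathbf a\|\}.
\]
Letting $t_1\to t_p$ proves the lower bound.

The converse is the standard scaling argument, cf.\ \cite{Song17,Chitour}. The variables $\xi_i=x_i/s^{n+1-i}$ satisfy $\xi_i'=(n+1-i)\xi_i+\xi_{i+1}$, where $\xi_{n+1}$ stands for $\mathbf a^\top x+u+d$. This system is controllable and time-invariant in $\tau$. Choose $k$ so that $u=-\mathbf a^\top x-k^\top\xi$ makes it Hurwitz. Then $\xi$ and $u$ are bounded uniformly in $d$, and $x\to0$. $\hfill\blacksquare$

\begin{remark}
By Theorem \ref{t4}, the simple-pole controllers of Section \ref{s4} cannot reject all bounded disturbances with uniformly bounded input. They also assume exact state measurements, and their transients can be large. No claim is made about the sensitivity to noise studied in \cite{Aldana}.
\end{remark}

\section{Conclusions}\label{s6}
The gain bounds that permit prescribed-time regulation of an undisturbed controllable linear system are characterized by one integral, in which the plant enters only through its controllability index. A simple pole suffices for every order. In canonical form, its least constant is of order $n^2$ for linear feedback and of order $n$ for nonlinear feedback, and the customary pole of order $n$ is the price of rejecting disturbances with bounded input. Three questions remain open: the exact linear threshold for $n\ge3$, whether continuous feedback can attain every gain allowed by Theorem \ref{t1}, and the corresponding limits for output feedback.

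\end{document}
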